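# Scale drift can remove the noise floor of shuffled SGD in undercomplete autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model cannot fit its training data, stochastic gradient descent (SGD) with a constant learning rate is expected to stall at a noise floor above the minimum loss. Here, we prove that an ordinary network without normalization can avoid this floor. We study autoencoders with one undercomplete hidden layer and a bias-free linear decoder, trained with random reshuffling on a generic set of linearly independent examples. For softplus units, started in the gradient-flow basin of a PCA solution, SGD with any sufficiently small constant learning rate drives the training loss exactly to its nonzero minimum, with high probability. The same holds for sigmoid units if that solution has small hidden activations. The cause is a scale drift that never stops. After $t$ epochs the decoder has grown like $t^{1/4}$ and the time-averaged excess loss is $O(1/t)$, while the sharpness remains bounded. Every limit point of the normalized weights is a critical point, for its pattern of zeros, of a minimum-norm factorization problem. For linear, ReLU and leaky ReLU units, we prove the opposite: from almost every initialization, any learning rate $\eta\le1$ almost surely leaves an excess loss of order at least $\eta^4$ infinitely often.

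**Keywords:** stochastic gradient descent, parameter symmetries, autoencoders, implicit bias

## 1. Introduction

Must the learning rate of SGD be lowered for training to converge? The standard answer is yes, unless the model interpolates its data. At a constant stepsize, disagreement between examples generally keeps the iterates in a neighborhood of the optimum (Nedić and Bertsekas, 2001; Mishchenko et al., 2020). The familiar exceptions either fit every example (Schmidt and Le Roux, 2013; Ma et al., 2018; Nacson et al., 2019), or use normalization to make the loss independent of the scale of a layer (Arora et al., 2019).

Pashakhanloo and Zavatone-Veth (2026) recently found that SGD steadily enlarges the decoder of an undercomplete linear autoencoder. They argued that this drift raises the curvature until it is halted at the edge of stability, and reported a similar drift in ReLU networks. They asked what fixes the direction and endpoint of such motion, and left the nonlinear case open.

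Here, we show that the activation function decides whether the drift can carry SGD to the optimum. Our setting is reshuffled SGD on linearly independent examples. If the activation approaches zero exponentially, then from the basin of a suitable PCA solution the drift continues forever at bounded curvature. It acts as a learning-rate schedule and removes the noise floor (Theorem 1), and it selects among functionally equivalent solutions (Theorem 2). For linear and rectified activations, a floor remains (Theorem 3).

## 2. Nonlinear autoencoders retain the PCA solution geometry

We consider networks
$$f(x)=W\sigma(Ux),\qquad W\in\mathbb R^{m\times k},\quad U\in\mathbb R^{k\times d},$$
with parameters $\theta=(W,U)$. The inputs $x_1,\dots,x_n$ and targets $y_1,\dots,y_n$ are the columns of $X$ and $Y$. An autoencoder has $Y=X$, but we allow any targets, and hidden biases can be included by appending a constant to the inputs. Norms and inner products are Frobenius. With codes $Z=\sigma(UX)$, the training loss is
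$$L=\sum_{i=1}^n\ell_i=\tfrac12\|WZ-Y\|^2,\qquad \ell_i=\tfrac12\|Wz_i-y_i\|^2 .$$

Fix a batch size $B<n$ that divides $n$. In each epoch, an independent uniform permutation splits the examples into consecutive batches, and each batch $\mathcal B$ gives one step
$$\theta\leftarrow\theta-\eta\sum_{i\in\mathcal B}\nabla\ell_i(\theta).\tag{1}$$
The learning rate $\eta$ is shared by both layers and is never changed.

Write $Y=Y_\parallel+Y_\perp$, where $Y_\parallel$ is the rank-$k$ truncation of the singular value decomposition. We denote singular values by $s_1\ge s_2\ge\cdots$.

**Assumption D (data).** The inputs are linearly independent, and $s_k(Y)>s_{k+1}(Y)$. Every $k$ columns of $Y_\parallel$ are linearly independent, and no column $y_{\perp,i}$ of $Y_\perp$ vanishes.

For an autoencoder, this holds for almost every dataset with $k<n\le d$. No network has loss below $L_*=\frac12\|Y_\perp\|^2>0$. The excess loss $\mathcal E=L-L_*$ vanishes exactly on the PCA solution manifold
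$$\mathcal M=\{\theta:WZ=Y_\parallel\}$$
(compare Bourlard and Kamp, 1988; Baldi and Hornik, 1989).

**Assumption A (exponential tail).** The activation $\sigma$ is positive and $C^2$. For every $a_0$ there is a $\gamma\ge1$ such that
$$\gamma^{-1}\sigma\le\sigma'\le\gamma\sigma,\qquad|\sigma''|\le\gamma\sigma\qquad\text{on }(-\infty,a_0].$$

Softplus, the logistic sigmoid and the exponential all qualify. The range of $\sigma$ is an interval $(0,\sigma_\infty)$.

Under these assumptions, $\mathcal M$ is nonempty exactly when the columns of $Y_\parallel$ lie in an open half-space, as in semi-nonnegative matrix factorization (Gillis and Kumar, 2015). Necessity follows from $Z=W^+Y_\parallel>0$. Conversely, choose $k$ independent functionals on the principal subspace that are small and positive on every column. Their values form a matrix $Z$, which $U=\sigma^{-1}(Z)X^+$ realizes. By the Perron–Frobenius theorem, the half-space condition holds whenever the targets have positive entries.

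On $\mathcal M$, the residual of each example is orthogonal to the range of $W$. As Pashakhanloo and Zavatone-Veth observed, this makes every encoder gradient vanish. The decoder gradients $-y_{\perp,i}z_i^\top$ do not vanish, and their total size is
$$\phi=\operatorname{tr}\Gamma,\qquad\Gamma=\sum_i\|y_{\perp,i}\|^2z_iz_i^\top .$$
Thus every point of $\mathcal M$ has nonzero gradient noise.

We call $p\in\mathcal M$ *admissible* if $\phi(p)<\sigma_\infty^2\min_i\|y_{\perp,i}\|^2$. For softplus and the exponential, every point of $\mathcal M$ is admissible. For the sigmoid, the condition keeps the codes away from saturation at one, and any solution can be rescaled to meet it.

## 3. Exponential tails result in exact convergence

Let $\mathcal E_t$ be the largest excess loss among the iterates of epoch $t$.

**Theorem 1.** *Assume D and A. Fix an initialization from which gradient flow converges to an admissible point of $\mathcal M$. There are constants $c,C,\eta_0>0$ such that, for each $\eta\le\eta_0$, the following hold with probability at least $1-e^{-c/\sqrt\eta}$, simultaneously for all epochs $t\ge\eta^{-2}$.*

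*(a) The training loss converges to its global minimum, with*
$$\mathcal E_t\le\frac{C\eta}{\sqrt t},\qquad\frac1t\sum_{r=t}^{2t}\mathcal E_r\le\frac Ct .$$
*If $B=1$, then also $\mathcal E_t\ge c/t$.*

*(b) All $k$ singular values of the decoder lie between $c(\eta^2t)^{1/4}$ and $C(\eta^2t)^{1/4}$.*

*(c) The Hessian satisfies $\|\nabla^2L\|\le C$.*

The constants depend on the data, activation, batch size and initialization, but not on $\eta$ or $t$. The hypothesis on the initialization holds on an open neighborhood of the admissible solutions (App. A.3).

The mechanism is visible from the scales alone. Suppose that the decoder has size $w$, so that the codes have size $1/w$. A decoder step has size $\eta/w$ and tilts the decoded subspace by $\eta/w^2$. The subspace is therefore learned at the effective rate $h=\eta/w^2$. The drift gives $w^4\asymp\eta^2t$, so $h\asymp t^{-1/2}$, whatever the value of $\eta$.

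The encoder needs no annealing, because its gradient noise vanishes on $\mathcal M$. It only needs to remain stable. Its curvature is of order $w^2\sigma'^2$, which is at most of order $(\sigma'/\sigma)^2$. For a linear or rectified unit this ratio diverges as the codes shrink. For an exponential tail it stays bounded, and for small $\eta$ the edge of stability is never approached.

## 4. Effective scale dynamics and their endpoint

This picture is incomplete when $k>1$. The drift also mixes the hidden units, and can push individual codes towards zero much faster than the rest. The encoder then loses control of those codes. Moreover, if the decoder became ill-conditioned, units would make large canceling contributions and the curvature would grow after all. Both issues must be controlled over infinite time.

The first is resolved by general position. Each unit can have at most $k-1$ anomalously small codes, and the decoder has enough freedom to compensate for them (App. A.3).

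The second is resolved by a monotone quantity, which we first describe heuristically. Under reshuffling, the slow motion is approximately gradient descent on $\phi$ along $\mathcal M$, as the modified loss of Smith et al. (2021) suggests. Rescaling the codes against the decoder gives the tangent vector
$$v_0=\Big(W,\;-\frac{\sigma}{\sigma'}(UX)\,X^+\Big).\tag{2}$$
By Assumption A, $\|v_0\|\le w:=\|W\|+b$ for a constant $b$. Along the gradient flow of $\phi$ we have $\langle\dot\theta,v_0\rangle=2\phi$, so $\|\dot\theta\|\ge2\phi/w$. Since also $\|\dot\theta\|\ge\dot w$,
$$-\dot\phi=\|\dot\theta\|^2\ge2\phi\,\dot w/w .$$
Hence $w^2\phi$ does not increase, which bounds the condition number of the decoder. This adapts the normalized-margin argument of Lyu and Li (2020) to a network that is not homogeneous. In App. B we prove a discrete version for SGD, with errors that are summable over all of training.

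The same quantity describes where the drift leads.

**Theorem 2.** *On the event of Theorem 1, $\Psi=\|W\|^2\phi$ converges. Every limit point $(\hat W,\hat Z)$ of the bounded sequence $(W/\|W\|,\|W\|Z)$ satisfies $\hat W\hat Z=Y_\parallel$ and $\hat Z\ge0$. It is a critical point of $\Psi$ among the factorizations of $Y_\parallel$ whose codes vanish wherever $\hat Z$ does. Explicitly, with $\hat\Gamma$ computed from $\hat Z$,*
$$\Big\langle\hat W^\top\hat W-\frac{\hat\Gamma}{\operatorname{tr}\hat\Gamma},\;\Xi\Big\rangle=0\tag{3}$$
*for every $\Xi\in\mathbb R^{k\times k}$ such that $\Xi\hat Z$ vanishes at the zeros of $\hat Z$.*

Diagonal matrices $\Xi$ are always allowed. In the limit, each unit's share of the squared decoder norm therefore equals its share of the gradient noise.

## 5. Homogeneous activations keep a noise floor

We now return to the linear and rectified activations studied by Pashakhanloo and Zavatone-Veth. They can represent $Y_\parallel$ whenever a softplus network can, but SGD does not settle there.

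**Theorem 3.** *Assume D, and let $\sigma(a)=\max(a,0)+\nu\min(a,0)$ with $0\le\nu\le1$. There is a $c>0$ such that, for every $\eta\in(0,1]$ and Lebesgue-almost every initialization,*
$$\limsup_{t\to\infty}\mathcal E_t\ge c\eta^4\qquad\text{almost surely.}$$

No boundedness or stability of the trajectory is assumed. The proof (App. C) sets two requirements against each other. For the loss to stay below this level, every singular value of the decoder must exceed a large multiple of $\eta^{-1/2}$. At such points an SGD step strongly expands volume, so only a null set of trajectories can remain among them.

## 6. Discussion

We have shown that scale drift can change what SGD achieves, and not only which parameters it uses. On the same data and with the same small learning rate, a softplus autoencoder started in the PCA basin converges to the optimum, while a ReLU autoencoder does not.

The closest precedent is automatic rate tuning under batch normalization (Arora et al., 2019). There, the loss is unchanged when a single layer is rescaled, and the stochastic analysis uses a decaying learning rate for the remaining parameters. Our networks have no such invariance, and all parameters share one constant rate. The effect also differs from self-annealing under purely multiplicative noise (Schmidt and Le Roux, 2013; Singh et al., 2026), since here the noise is nonzero at every minimizer. It ends neither in a finite noise balance (Ziyin et al., 2023) nor at the edge of stability (Cohen et al., 2021).

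Several ingredients have antecedents. Motion along manifolds of minimizers was analyzed over bounded intervals of slow time by Li et al. (2022), and the bias of sampling without replacement by Smith et al. (2021) and Beneventano (2023). The transformations that preserve our training outputs are related to the data-dependent symmetries of Zhao et al. (2023). Theorem 3 is in the spirit of results on avoiding unstable fixed points (Ahn et al., 2022), but must also exclude trajectories that escape to infinity.

Our results concern the training loss, at fixed dimension and with linearly independent inputs. We do not prove that random initializations lie in the PCA basin. An output bias, whose steps would not be annealed, is excluded. Reshuffling is used to identify the drift as a gradient flow, and whether exact convergence persists under sampling with replacement remains open.

## Appendix A. Geometry near the solution manifold

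Write
$$A=UX,\qquad E=WZ-Y_\parallel,\qquad R=E-Y_\perp,\qquad\Lambda=W^\top R,$$
and denote the columns of $A,R,\Lambda$ by $a_i,r_i,\lambda_i$. With $\odot$ the entrywise product,
$$\nabla_W\ell_i=r_iz_i^\top,\qquad\nabla_U\ell_i=(\sigma'(a_i)\odot\lambda_i)\,x_i^\top .$$
Let $P$ be the orthogonal projection onto the range of $Y_\parallel$, and $P_\perp=I-P$. On $\mathcal M$, the range of $W$ and the row space of $Z$ are those of $Y_\parallel$. Hence $W^\top Y_\perp=0$ and $Y_\perp Z^\top=0$ there.

### A.1 Excess loss and output error

Let $\beta=s_k(Y)/s_{k+1}(Y)>1$. By the Eckart–Young theorem, $Y_\parallel$ is a best rank-$k$ approximation of both matrices $Y_\parallel\pm\beta Y_\perp$. Comparing it with $WZ$ gives $|\langle Y_\perp,E\rangle|\le\|E\|^2/(2\beta)$. Since $\mathcal E=\frac12\|E\|^2-\langle Y_\perp,E\rangle$, for any activation we have
$$\tfrac12(1-\beta^{-1})\|E\|^2\le\mathcal E\le\|E\|^2.\tag{A.1}$$

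### A.2 Bounds that are uniform in scale

From here to the end of App. B, assume the hypotheses of Theorem 1, and let $p_\infty$ be the limit of gradient flow. Choose $\bar\phi$ with
$$\phi(p_\infty)<\bar\phi<\sigma_\infty^2\min_i\|y_{\perp,i}\|^2 .$$
There is an $a_0$ such that $\phi\le\bar\phi$ forces all entries of $A$ to be at most $a_0-1$. By Assumption A, there is then a $b\ge1$ bounding the norm of the second component of (2). Set
$$\psi=(\|W\|+b)^2\phi,\qquad\mathcal G=\{p\in\mathcal M:\ \phi(p)\le\bar\phi,\ \psi(p)\le3\psi(p_\infty)\}.$$
The set $\mathcal G$ is unbounded. All constants $c,C$, including those implicit in $O(\cdot)$ and $\asymp$, will be uniform over $\mathcal G$ and independent of $\eta$.

Fix $p\in\mathcal G$, and put $w=\|W_p\|+b$. The bound on $\psi$ gives $\|Z_p\|\le C/w$. For any set $I$ of $k$ columns, $W_pZ_{p,I}=Y_{\parallel,I}$ has least singular value at least $c$. Therefore, at $p$,
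$$\|W\|\le Cw,\quad\|Z\|\le C/w,\quad s_k(PW)\ge cw,\quad s_k(Z_I)\ge c/w,\quad\phi\asymp w^{-2}.\tag{A.2}$$

For $a,a'\le a_0$ with $|a-a'|\le1$, Assumption A gives $\sigma(a)\asymp\sigma(a')\asymp\sigma'(a)$ and
$$\begin{aligned}|\sigma(a)-\sigma(a')|&\asymp\sigma(a)|a-a'|,\\ |\sigma'(a)-\sigma'(a')|&\le C|\sigma(a)-\sigma(a')|,\\ |\sigma(a)-\sigma(a')-\sigma'(a)(a-a')|&\le C|a-a'|\,|\sigma(a)-\sigma(a')|.\end{aligned}\tag{A.3}$$
In particular, $Z$ is $(C/w)$-Lipschitz in $U$ near $p$. There is thus a uniform $c_0>0$ such that (A.2) holds, and $\|A-A_p\|\le\frac12$, throughout the ball $\|\theta-p\|\le c_0$.

Let $\theta$ and $\bar\theta\in\mathcal M$ lie in this ball. Write $\delta W=W-\bar W$, and similarly for $Z$ and $A$. The identity $E=\delta W\,Z+\bar W\delta Z$ gives
$$\|E\|\le C\|\theta-\bar\theta\|,\qquad w\|\delta Z\|\le C\big(\|E\|+\|\delta W\|/w\big).\tag{A.4}$$

### A.3 Small codes do not destroy the restoring force

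Let $e=\|E\|$ and $D=\operatorname{dist}(\theta,\mathcal M)$. The next lemma needs no lower bound on the individual codes.

**Lemma 4.** *There is a uniform $c_1\in(0,c_0/4]$ with the following property. If $\|\theta-p\|\le c_1$ and $\bar\theta$ is a nearest point of $\mathcal M$, then*
$$ce\le D\le Cwe,\tag{A.5}$$
$$\|\delta W\|/w+w\|\delta Z\|+\|\Lambda\|/w+w\|\nabla_WL\|\le Ce,\tag{A.6}$$
$$\langle\nabla L(\theta),\theta-\bar\theta\rangle\ge ce^2.\tag{A.7}$$

*Proof.* The lower bound in (A.5) follows from (A.4), and shows that $e\le Cc_1$ is small. For the upper bound we construct a nearby solution.

First put $W_1=PW$ and $Z_1=W_1^+Y_\parallel$, so that $W_1Z_1=Y_\parallel$. Since $(W-W_1)Z=P_\perp E$ and $W_1(Z-Z_1)=PE$,
$$\|W-W_1\|\le Cwe,\qquad\|Z-Z_1\|\le Ce/w.$$

The matrix $Z_1$ need not be positive. For each row $a$, let $I_a$ index the $k$ smallest entries of that row of $Z$. Since $s_k(Z_{1,I_a})\ge c/w$, we can solve row by row for a matrix $\Xi$, with $\|\Xi\|\le Ce$, such that $Z_2=(I+\Xi)Z_1$ agrees with $Z$ at every $(a,i)$ with $i\in I_a$.

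Each row of $Z_{I_a}$ has norm at least $c/w$. Every remaining entry of row $a$ of $Z$ is therefore at least $c/w$, and passing to $Z_2$ changes it by a relative amount $O(e)$. Because $(\log\sigma)'\ge1/\gamma$, we have $Z_2=\sigma(A_2)$ with $\|A_2-A\|\le Ce$. The point
$$\big(W_1(I+\Xi)^{-1},\ U+(A_2-A)X^+\big)$$
lies in $\mathcal M$, within distance $Cwe$ of $\theta$. This proves (A.5).

The first two terms of (A.6) are bounded using (A.4) and (A.5). For the others, use
$$\Lambda=W^\top E-\delta W^\top Y_\perp,\qquad\nabla_WL=EZ^\top-Y_\perp\delta Z^\top .$$

Finally, $\delta W\,Z+W\delta Z=E+\delta W\delta Z$ and $\langle Y_\perp,E\rangle=\langle Y_\perp,\delta W\delta Z\rangle$. Hence
$$\langle\nabla L,\theta-\bar\theta\rangle=2\mathcal E+\langle E,\delta W\delta Z\rangle+\langle\Lambda,\sigma'(A)\odot\delta A-\delta Z\rangle .$$
By (A.3) and (A.6), the last two terms are $O(De^2)$. Now (A.7) follows from (A.1) for small $c_1$. ∎

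Near a fixed admissible point, the lemma shows that gradient flow decreases $D$ exponentially and has speed $O(D)$. It therefore converges to a nearby admissible point, as claimed after Theorem 1.

## Appendix B. Detailed derivation of the effective dynamics

Keep $p\in\mathcal G$ and $w$ fixed, and set
$$\varepsilon=\eta/w,\qquad h=\eta/w^2 .$$
Thus $h\le\varepsilon\le\eta$ and $\eta h=\varepsilon^2$. Throughout, $\eta$ is below a threshold that is uniform over $\mathcal G$.

### B.1 Relaxation over one epoch

**Lemma 5.** *Suppose that an epoch starts at $\theta$, with $\|\theta-p\|\le c_1$, and ends at $\theta^+=\theta-\eta\hat g$. For any order of the examples, every iterate $\theta'$ of the epoch satisfies*
$$\|W'-W\|\le C\varepsilon,\quad\|U'-U\|\le C\eta(e+h),\quad\|E'\|+\|\Lambda'\|/w\le C(e+h).\tag{B.1}$$
*Moreover,*
$$w\|\hat g_W\|+\|\hat g\|\le C(e+h),\qquad|\langle\hat g,\theta-p\rangle|\le C(e+h)\big(e+\|W-W_p\|/w\big),\tag{B.2}$$
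$$D(\theta^+)^2\le D^2-c\eta e^2+C\eta h^2.\tag{B.3}$$

*Proof.* In the $c_0$-ball, $\|\nabla_W\ell_i\|\le C/w$ and $\|\nabla_U\ell_i\|\le C\|\Lambda\|/w\le C$. The epoch therefore stays in that ball. There we also have
$$\|E'-E\|+\|\Lambda'-\Lambda\|/w\le C\big(\|W'-W\|/w+\|U'-U\|\big).$$
Starting from (A.6), induction over the at most $n$ steps gives (B.1). It also bounds the last display by $C(h+\eta e)$.

Each example is used exactly once. Thus $\hat g_U=\hat GX^\top$, where column $i$ of $\hat G$ is $\sigma'(a_i)\odot\lambda_i$, evaluated when example $i$ is used. Comparing with the start of the epoch, and using (A.3), we get
$$w\|\hat g_W-\nabla_WL\|\le C(h+\eta e),\qquad|\hat G_{ai}-\sigma'(A_{ai})\Lambda_{ai}|\le CwZ_{ai}(h+\eta e).\tag{B.4}$$
In particular, $|\hat G_{ai}|\le CwZ_{ai}(e+h)$, and the first part of (B.2) follows.

The factor $Z_{ai}$ in these bounds is essential. For any comparison point in the ball, $Z_{ai}|\delta A_{ai}|\le C|\delta Z_{ai}|$. Taking that point to be $p$ and applying (A.4) gives the second part of (B.2). Taking it to be a nearest point $\bar\theta$, and using (A.6) and (B.4), gives
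$$|\langle\hat g-\nabla L,\theta-\bar\theta\rangle|\le C(h+\eta e)e .$$
By (A.7),
$$\|\theta^+-\bar\theta\|^2\le D^2-2c\eta e^2+C\eta(h+\eta e)e+C\eta^2(e+h)^2 .$$
Young's inequality gives (B.3). ∎

By (A.5), inequality (B.3) implies $D(\theta^+)^2\le(1-ch)D^2+Ch\varepsilon^2$. We may therefore fix a constant $K$ such that, as long as the epochs start in the $c_1$-ball,
$$D_t^2\le(1-ch)^tD_0^2+K^2\varepsilon^2/8.\tag{B.5}$$

### B.2 Drift over a block of epochs

A *block* starts at a point $\theta_0$ that has a nearest solution $p\in\mathcal G$, with $D_0\le K\varepsilon$. It lasts
$$N=\lceil\varepsilon^{-1/2}/h\rceil$$
epochs. Within it, $\theta_t$ denotes the start of epoch $t$. Let $p'$ be a nearest solution to $\theta_N$, and set
$$\Delta=p'-p,\qquad q=\frac{n-B}{2(n-1)},\qquad\alpha=qN\eta^2\asymp\sqrt\varepsilon\,w^3 .$$
We test the motion against vectors $v=(W_p\Xi,V)$. Their failure to be tangent to $\mathcal M$ is measured by
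$$J=\Xi Z_p+\sigma'(A_p)\odot VX .$$
Note that $\|\Xi\|\le C\|v\|/w$.

**Lemma 6.** *Every block satisfies*
$$D_t\le2K\varepsilon,\quad D_N\le K\varepsilon/2,\quad\sum_{t<N}e_t^2\le CNh^2,\quad\|\theta_t-p\|\le C\sqrt\varepsilon\qquad(t\le N).\tag{B.6}$$
*With probability at least $1-Ce^{-c/\sqrt\varepsilon}$ given the past, for all such $v$,*
$$\langle\Delta,v\rangle=\alpha\langle\Gamma_p,\Xi\rangle+O\big(\varepsilon\|v\|+\sqrt\varepsilon\,w^2\|J\|\big).\tag{B.7}$$

*Proof.* Put $T=Nh\asymp\varepsilon^{-1/2}$.

*Confinement.* We first argue up to the first epoch that ends outside the $c_1$-ball, if there is one. Summing (B.3), and using $\varepsilon^2/\eta=h$, gives $\sum e_t^2\le CTh$. By Cauchy–Schwarz,
$$\sum_t(e_t+h)\le CT,\qquad\eta\sum_t(e_t+h)(e_t+Th)\le C\eta T^2h\le C\varepsilon.\tag{B.8}$$
The first part of (B.2) now gives
$$\sum_t\|W_{t+1}-W_t\|\le CT\varepsilon,\qquad\|W_t-W_p\|/w\le CTh.\tag{B.9}$$
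By (B.2), each epoch increases $\|\theta_t-p\|^2$ by at most $C\eta(e_t+h)(e_t+Th)$. Hence $\|\theta_t-p\|^2\le C\varepsilon$, and no exit occurs. The bounds on $D_t$ follow from (B.5).

*An approximate conservation law.* At any parameter value,
$$\langle\nabla_W\ell_i,W\Xi\rangle+\langle\nabla_U\ell_i,V\rangle=\langle\lambda_i,\ \Xi z_i+\sigma'(a_i)\odot Vx_i\rangle.\tag{B.10}$$
By (A.3), (A.4), (B.1) and (B.9), every iterate of epoch $t$ obeys
$$\|Z-Z_p\|+\|\sigma'(A)-\sigma'(A_p)\|\le C(e_t+Th)/w.\tag{B.11}$$
The right side of (B.10) is therefore bounded in absolute value by
$$C(e_t+h)\big[(e_t+Th)\|v\|+w\|J\|\big].$$
Multiply by $-\eta$ and sum over all examples used in the block. Write $W_{\rm old}$ and $W_{\rm new}$ for the decoder before and after a step. Then (B.8) gives
$$\langle\theta_N-\theta_0,v\rangle+\sum_{\rm steps}\langle W_{\rm new}-W_{\rm old},(W_{\rm old}-W_p)\Xi\rangle=O\big(\varepsilon\|v\|+\sqrt\varepsilon\,w^2\|J\|\big).\tag{B.12}$$

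*Evaluation of the sum.* In epoch $t$, split $W_{\rm old}-W_p$ into $W_t-W_p$ and $W_{\rm old}-W_t$. By (B.9), the first parts contribute
$$\sum_t\langle W_{t+1}-W_t,(W_t-W_p)\Xi\rangle=O(T^2\varepsilon^2\|\Xi\|)=O(\varepsilon\|v\|).$$

Write $j\prec i$ if example $j$ is in a strictly earlier batch than example $i$. The second part contributes, in each epoch,
$$\eta^2\sum_{j\prec i}\langle\tilde g_j^\top\tilde g_i,\Xi\rangle,$$
where $\tilde g_i$ is the decoder gradient of example $i$ when it is used. Let $g_i=-y_{\perp,i}z_{p,i}^\top$. By (B.1) and (B.11), $\|\tilde g_i-g_i\|\le C(e_t+Th)/w$. Replacing $\tilde g_i$ by $g_i$ throughout the block thus costs another $O(T^2\varepsilon^2\|\Xi\|)$.

What remains is $\eta^2\langle\sum_tS_t,\Xi\rangle$, where $S_t=\sum_{j\prec i}g_j^\top g_i$. Given the start of the block, these matrices are independent and bounded by $C/w^2$. Each ordered pair of distinct examples satisfies $j\prec i$ with probability $q$. Since $\sum_ig_i=-Y_\perp Z_p^\top=0$,
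$$\mathbb ES_t=q\sum_{i\ne j}g_j^\top g_i=-q\Gamma_p .$$
By Hoeffding's inequality, applied entrywise,
$$\Big\|\sum_t(S_t+q\Gamma_p)\Big\|\le\frac{N}{Tw^2}$$
except with probability $Ce^{-cN/T^2}\le Ce^{-c/\sqrt\varepsilon}$. This deviation contributes $O(\varepsilon\|v\|)$ to (B.12). Finally, $\|\theta_N-\theta_0-\Delta\|\le2K\varepsilon$, which proves (B.7). ∎

### B.3 An almost monotone quantity

For a block on which (B.7) holds, let primes denote values at $p'$, and define
$$\rho=\frac{\|\Delta\|}{w},\qquad\chi=\frac{w\|\Delta\|}{\alpha\phi}.$$

**Lemma 7.** *We have $\rho\asymp\sqrt\varepsilon/w$ and $1-C\sqrt\varepsilon\le\chi\le C$. Moreover,*
$$\log\frac{\phi'}\phi=-2\chi\rho+O(\sqrt\varepsilon\,\rho),\qquad\log\frac{\psi'}\psi\le-2(\chi-1)\rho+C\sqrt\varepsilon\,\rho.\tag{B.13}$$

*Proof.* First apply (B.7) to the vector $v_0$ of (2), evaluated at $p$. It has $\Xi=I$, $J=0$ and $\|v_0\|\le w$. Since $\alpha\phi\asymp\sqrt\varepsilon\,w$,
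$$\langle\Delta,v_0\rangle=\alpha\phi\,\big(1+O(\sqrt\varepsilon)\big).\tag{B.14}$$
Cauchy–Schwarz gives the lower bounds on $\chi$ and $\rho$. The upper bounds follow from (B.6).

Next apply (B.7) to $v=\Delta$. The two decoders have the same range, so $W_{p'}=W_p(I+\Xi)$ and $Z_{p'}=(I+\Xi)^{-1}Z_p$, with $\|\Xi\|\le C\rho$. Thus $\|Z_{p'}-Z_p\|\le C\|\Delta\|/w^2$, and
$$J=\big[\sigma'(A_p)\odot(A_{p'}-A_p)-(Z_{p'}-Z_p)\big]-\Xi(Z_{p'}-Z_p).$$
By (A.3), $w^2\|J\|\le C\|\Delta\|^2$. Therefore
$$\alpha\langle\Gamma_p,\Xi\rangle=\|\Delta\|^2\big(1+O(\sqrt\varepsilon)\big).$$
Substituting into $\phi'=\phi-2\langle\Gamma_p,\Xi\rangle+O(\phi\rho^2)$ proves the first part of (B.13). The second follows because $w'\le w+\|\Delta\|=(1+\rho)w$. ∎

### B.4 Proof of Theorem 1

*Reaching the manifold.* On bounded sets, an epoch equals $\theta\mapsto\theta-\eta\nabla L(\theta)$ up to $O(\eta^2)$, whatever the order of the examples. Fix a small $\delta>0$. By Grönwall's inequality, for small $\eta$ SGD comes within $\delta$ of $p_\infty$ after $O(1/\eta)$ epochs.

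Now apply Lemma 5 with $p=p_\infty$, so that $h\asymp\varepsilon\asymp\eta$. By (B.5), another $O(\eta^{-1}\log\eta^{-1})$ epochs give $D\le K\varepsilon/2$. Each moves the parameters by at most $C\eta(D+\eta)$, for a total of $O(\delta+\eta\log\eta^{-1})$. For small $\delta$ and $\eta$, the iterates therefore remain in the $c_1$-ball, and a block can start at a point $p_0\in\mathcal G$ with $\psi(p_0)\le2\psi(p_\infty)$.

*Continuing forever.* Run successive blocks, indexed by $j$, for as long as (B.7) holds. Lemma 7 gives $\log(\phi_{j+1}/\phi_j)\le-\rho_j$. Since $\sqrt{\varepsilon_j}\asymp\sqrt\eta\,\phi_j^{1/4}$,
$$\sum_j\sqrt{\varepsilon_j}\,\rho_j\le C\sqrt\eta\sum_j\big(\phi_j^{1/4}-\phi_{j+1}^{1/4}\big)\le C\sqrt\eta.\tag{B.15}$$
Consequently $\psi_{j+1}\le e^{C\sqrt\eta}\psi_0\le3\psi(p_\infty)$, and $p_{j+1}\in\mathcal G$. Also $\varepsilon_{j+1}\ge\varepsilon_j/2$, so (B.6) supplies the distance bound needed to start the next block.

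Let $t_j$ be the epoch at which block $j$ starts. By Lemma 7,
$$\phi_{j+1}^{-2}-\phi_j^{-2}\asymp\rho_jw_j^4\asymp\eta^2N_j .$$
Since $\eta^2t_0\le1$, summing gives
$$w_j^4\asymp1+\eta^2t_j,\qquad h_j^2\asymp(\eta^{-2}+t_j)^{-1},\qquad N_j\le C(\eta^{-2}+t_j).\tag{B.16}$$
Because $t_j\ge j$, the probability that some block is the first to violate (B.7) is at most
$$\sum_{j\ge0}C\exp\!\big(-c\eta^{-1/2}(1+\eta^2j)^{1/8}\big)\le e^{-c'/\sqrt\eta}.$$

*Conclusions.* Consider an epoch $t\ge\eta^{-2}$ in block $j$. Part (b) follows from (A.2) and (B.16). The decoder, mixed and encoder blocks of the Hessian are $O(w^{-2})$, $O(w^{-1})$ and $O(1)$, respectively, by (A.2) and Assumption A. This gives (c).

By (A.1) and (B.1), $\mathcal E_t\le C(e_t+h_j)^2$. Since $e_t\le CD_t\le C\varepsilon_j$, this is at most $C\varepsilon_j^2\le C\eta/\sqrt t$. By (B.6), its sum over block $j$ is at most $CN_jh_j^2$. The blocks meeting $[t,2t]$ have total length $O(t)$ and $h_j^2\asymp1/t$, so $\sum_{r=t}^{2t}\mathcal E_r\le C$.

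Finally, let $B=1$. A step changes $P_\perp W$ by $-\eta P_\perp r_iz_i^\top$, which has norm at least $c\eta/w$. On the other hand, $P_\perp WZ=P_\perp E$ gives $\|P_\perp W\|\le Cw\|E\|$. Of two consecutive iterates, at least one thus has $\|E\|\ge ch_j$. This proves $\mathcal E_t\ge c/t$. ∎

### B.5 Proof of Theorem 2

By (B.1) and (B.6), it suffices to consider the points $p_j$. Their normalized factorizations are bounded by (A.2), have product $Y_\parallel$, and have positive codes.

The sequence $\psi_j$ is bounded below by a positive constant. By Lemma 7 and (B.15), it converges, and $\sum_j|\chi_j-1|\rho_j<\infty$. Since $w_j\to\infty$, $\Psi$ converges as well.

Let $\vartheta_j$ be the norm of $\Delta_j/\|\Delta_j\|-v_0(p_j)/w_j$. By (B.14),
$$\vartheta_j^2\le2-2/\chi_j+C\sqrt{\varepsilon_j},\qquad\text{so}\qquad\sum_j\vartheta_j^2\rho_j<\infty .$$
Moreover, $W_{p_{j+1}}=(1+\rho_j)W_{p_j}+O(w_j\rho_j\vartheta_j)$. The normalized decoder therefore changes by $O(\rho_j\vartheta_j)$ in block $j$.

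We have $\sum_j\rho_j=\infty$, because $\phi_j\to0$. Starting from any late block, take a run of blocks with $1\le\sum\rho_j\le2$. By Cauchy–Schwarz, the normalized decoder changes by $o(1)$ during this run. The run also contains a block with $|\chi_j-1|=o(1)$. Since the decoder determines the codes on $\mathcal M$, any limit point $(\hat W,\hat Z)$ is attained along a subsequence on which $\chi_j\to1$ and $\vartheta_j\to0$.

Fix $\Xi$ as in the theorem. By (A.2), each row of $\hat Z$ has fewer than $k$ zeros, and the corresponding columns are linearly independent. Along the subsequence we can thus choose $\Xi_j\to\Xi$ such that $\Xi_jZ_{p_j}$ vanishes at the zeros of $\hat Z$. With entrywise division, put
$$V_j=-\frac{\Xi_jZ_{p_j}}{\sigma'(A_{p_j})}\,X^+ .$$
At all other entries, $w_j\sigma'(A_{p_j})$ is bounded below, so $V_j$ is bounded. The vector $v_j=(W_{p_j}\Xi_j,V_j)$ has $J=0$. Dividing (B.7) by $\alpha_j\phi_j$ gives
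$$\chi_j\Big\langle\frac{\Delta_j}{\|\Delta_j\|},\frac{v_j}{w_j}\Big\rangle=\frac{\langle\Gamma_{p_j},\Xi_j\rangle}{\phi_j}+o(1).$$
The left side tends to $\langle\hat W,\hat W\Xi\rangle$, which proves (3).

All factorizations of $Y_\parallel$ have the form $(\hat WG^{-1},G\hat Z)$. The left side of (3) is half the derivative of $\log\Psi$ along $G=I-\tau\Xi$ at $\tau=0$, so (3) is the claimed criticality. ∎

## Appendix C. Homogeneous autoencoders

We prove Theorem 3. Let $M^2=C_1/\eta$ and $\delta=c_2\eta^4$. We will choose $C_1$ large and then $c_2$ small, both independently of $\eta\le1$. Define
$$\mathcal R=\{\theta:\ \mathcal E\le\delta,\ s_k(W)\ge M\}.$$

### C.1 A low loss requires a large decoder

We claim that, almost surely on the event $\limsup\mathcal E_t<\delta$, all sufficiently late iterates lie in $\mathcal R$.

If $\mathcal E\le\delta$, then (A.1) shows that $WZ$ has rank $k$, with $s_k(WZ)\ge c$. Its range is then that of $W$, so
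$$\|P_\perp\xi\|\le C\sqrt\delta\,\|\xi\|\quad\text{for all }\xi\text{ in the range of }W.\tag{C.1}$$
We also have $\|Z\|\le C/s_k(W)$.

Let $u$ be a unit vector in the principal subspace. The vectors $(y_{\parallel,i}^\top u)\,y_{\perp,i}$ are not all zero. Since $0<B<n$, their sum over some batch is nonzero: otherwise, exchanging one example would show that they are all equal, and hence zero. By compactness, the largest such batch sum has norm at least $c$, uniformly in $u$.

Now consider the start of an epoch at which $\mathcal E\le\delta$ and $s=s_k(W)\le2M$. Take unit singular vectors with $Wv=su$ and $W^\top u=sv$. After a step on the batch $\mathcal B$,
$$sW_{\rm new}v=s^2u-\eta g,\qquad g=\sum_{i\in\mathcal B}\big(u^\top Wz_i\big)r_i .$$
We have $\|g\|\le C$. By (C.1) and the previous paragraph, some batch has $\|P_\perp g\|\ge c$. If the next iterate also had $\mathcal E\le\delta$, applying (C.1) to $u$ and to $W_{\rm new}v$ would give
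$$c\eta\le C\sqrt\delta\,(s^2+\eta)\le C\sqrt{c_2}\,(4C_1+1)\,\eta .$$
This is false for small $c_2$.

At each such epoch, the first step therefore produces $\mathcal E>\delta$ with conditional probability at least $1/\binom nB$. By the conditional Borel–Cantelli lemma, on the event in question almost surely all late epochs start with $s_k(W)>2M$. In $\mathcal R$, a step changes $W$ by at most $C\eta/M$. For large $C_1$, we thus have $s_k(W)\ge M$ throughout those epochs, which proves the claim.

### C.2 Almost no trajectory keeps a large decoder and a low loss

Fix the entire sequence of batches. The hyperplanes $A_{ai}=0$ divide parameter space into finitely many open cells. On each cell, the codes of a batch are a linear function $\mathcal J(U)$, and the step (1) is a polynomial map $\Phi$ of degree at most three. By Bézout's theorem, any point has at most $N_0$ preimages in these cells at which the derivative $\Phi'$ is invertible, with $N_0$ depending only on the dimensions.

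We have $\Phi'=I-\eta H$, where $H$ is the Hessian of the batch loss. Its blocks satisfy
$$0\preceq H_{WW}\preceq\|Z\|^2I,\qquad H_{UU}=\mathcal J^*W^\top W\mathcal J,\qquad H_{WU}=0\ \text{on }\ker\mathcal J .$$
Suppose that $s_k(W)\ge M$, and that $\eta\|Z\|^2$ is small enough for $I-\eta H_{WW}$ to be positive definite with determinant at least $\frac12$. The Schur complement of this block in $\Phi'$ is
$$I-\eta H_{UU}-\eta^2H_{UW}(I-\eta H_{WW})^{-1}H_{WU}.$$
It is the identity on $\ker\mathcal J$. There are only finitely many maps $\mathcal J$, so on the orthogonal complement of the kernel it is at most $(1-c\eta M^2)I$. Hence, if $\mathcal J\ne0$ and $C_1$ is large,
$$|\det\Phi'|\ge\tfrac12(cC_1-1)\ge2N_0.\tag{C.2}$$
If $\mathcal J=0$, then $\Phi$ is the identity on the cell.

Every cell contains points with $U$ arbitrarily small and $s_k(W)\ge M$. The polynomial $\det\Phi'$ is therefore nonzero almost everywhere on each cell, and preimages of null sets under $\Phi$ are null. In particular, almost every trajectory avoids the hyperplanes, and we discard those that do not.

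In $\mathcal R$ we have $\eta\|Z\|^2\le C/C_1$. Also $\mathcal J\ne0$, because each $Wz_i$ is close to $y_{\parallel,i}\ne0$. Thus (C.2) holds there, and the area formula gives
$$\operatorname{vol}\big(\mathcal R\cap\Phi^{-1}(S)\big)\le\tfrac12\operatorname{vol}(S)\tag{C.3}$$
for every measurable set $S$.

Within $\mathcal R$, a step changes $W$ by at most $C$ and $U$ by at most $C\|W\|$. A trajectory that starts in a fixed ball and stays in $\mathcal R$ therefore lies, after $j$ steps, in a ball of radius $O(j^2)$. By (C.3), its possible starting points have volume at most
$$2^{-j}\,O\big(j^{2k(m+d)}\big),$$
which tends to zero.

Taking countable unions over balls and starting times, and pulling back to time zero, we find that only a null set of initializations eventually remains in $\mathcal R$. This holds for every sequence of batches. Fubini's theorem and App. C.1 complete the proof. ∎
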